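# A Submartingale Proof of Pitman's Theorem on Species Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pitman's theorem decides when a prediction rule, based on species counts and a diffuse distribution for new values, generates an exchangeable sequence. It then represents that sequence as a sample from the total variation limit of its predictive distributions. A short proof is given on any measurable space with measurable diagonal, using martingale convergence in place of the representation theorems of de Finetti and Kingman.

## 1 Introduction

The urn scheme of Blackwell and MacQueen [5] builds Ferguson's Dirichlet prior [6] from a rule for predicting each observation from the earlier ones. Pitman [16] considered all rules in which the next observation either repeats an old value or is drawn from a fixed diffuse distribution, with probabilities depending on the counts of the values seen so far. His main result is Theorem 14 of [16], which incorporates Proposition 11 of that paper. It characterizes the rules that yield exchangeable sequences, and shows that their predictive distributions converge in total variation to a random distribution $F$ from which the sequence is a sample. Related characterizations appear in [7, 13].

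Pitman deduces the statements about $F$ from Kingman's representation of exchangeable partitions [10], in the form developed in [1, 15]. That representation is usually proved by reversed martingales [12] or from de Finetti's theorem [1]. Hansen and Pitman [7] allow more general weights on a nice measurable space, and describe the resulting sequences by their de Finetti representations. Ishwaran and Zarepour [9] check exchangeability directly for a class of urns, then appeal to de Finetti's theorem and [15, 16] for the limit. The closest convergence argument is that of Berti, Pratelli and Rigo [4, Theorem 2]. It applies on a Polish space once the continuous part of the de Finetti measure is known to be dominated by a fixed measure. It combines $L^1$-valued martingales, uniform convergence of empirical and predictive distribution functions, and an argument of Scheffé type.

These treatments obtain $F$ from a representation theorem. Here $F$ is constructed from the prediction rule. Give each species weight zero until it appears, and its predictive probability afterwards. One transposition shows that these weights are submartingales. Their sum is at most 1, and a comparison of expectations shows that they converge in $\ell^1$. This single step gives the existence of $F$, its decomposition into atoms and a diffuse part, and convergence in total variation. No reversed martingale, uniform law of large numbers, existence theorem for conditional distributions, or topology on the state space is needed.

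I know of no earlier proof arranged in this way, but the ingredients are known. The calculation with tags in Section 3.1 follows Aldous [1] and Pitman [16]. The martingale identity for the weight of an observed species appears in Bassetti, Crimaldi and Leisen [2]. Lemma 2 is an elementary case of Heinich's theorem on positive submartingales in Banach lattices [8]; compare Neveu [14, Lemma V-2-9]. Lemma 3 is a classical strong law, and its use to match predictive and empirical limits is as in [3]. Lemma 4 is the averaging step familiar from proofs of de Finetti's theorem [11, 1]. All three lemmas are proved below.

Section 2 states the theorem and Section 3 proves it. Section 4 recovers the representations of Kingman and of Blackwell and MacQueen, the latter for a base measure that may have atoms.

## 2 Prediction Rules

### 2.1 Preliminaries

The only condition on the measurable space $(S,\mathcal S)$ is

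$$\{(x,x):x\in S\}\in\mathcal S\otimes\mathcal S. \tag{1}$$

Thus singletons are measurable, and so is the event that two $S$-valued random variables coincide. A distribution $\nu$ is *diffuse* if every singleton is $\nu$-null. Two independent variables with such a distribution differ almost surely, by Fubini's theorem.

Write $\delta(x)$ for the unit mass at $x$, and $\|F-G\|=\sup_{B\in\mathcal S}|F(B)-G(B)|$. A *random distribution* $F$ is a probability kernel from the underlying probability space to $S$. A sequence is a *sample from* $F$ if its terms are conditionally i.i.d. with law $F$, given the variables $F(B)$, $B\in\mathcal S$.

For a sequence $(X_n)$ in $S$, put $\mathcal F_n=\sigma(X_1,\dots,X_n)$. Its distinct values, or *species*, are denoted $\tilde X_1,\tilde X_2,\dots$ in order of appearance. Let $K_n$ be the number of species among the first $n$ terms, and $K_\infty=\lim_n K_n$. Let $N_{jn}$ be the number of these terms equal to $\tilde X_j$, with $N_{jn}=0$ for $j>K_n$, and put $\mathbf N_n=(N_{1n},\dots,N_{K_n n})$. Terms with $j>K_\infty$ in the sums below have coefficient zero and are omitted.

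Let $\Pi_n$ be the partition of $[n]=\{1,\dots,n\}$ according to species. For any partition $\pi$ of $[n]$, list the blocks by their least elements, and let $\mathbf n(\pi)$ be the resulting list of block sizes. Such lists form the set $\mathbb N^*$ of non-empty finite sequences of positive integers. For $\mathbf n=(n_1,\dots,n_k)$, put $k(\mathbf n)=k$. Define $\mathbf n^{j+}$ by adding 1 to $n_j$ if $j\le k$, and by appending a 1 if $j=k+1$.

Besides basic integration theory, two textbook facts [17] will be used.

* A submartingale bounded in $L^2$ converges almost surely and in mean.
* (Kronecker's lemma.) If $\sum_m x_m/m$ converges, then $n^{-1}\sum_{m\le n}x_m\to0$.

### 2.2 The species sampling theorem

Fix a diffuse distribution $\nu$, and for each $\mathbf n\in\mathbb N^*$ a probability vector $(p_j(\mathbf n),\,1\le j\le k(\mathbf n)+1)$. The associated *prediction rule* requires that $X_1$ have law $\nu$, and that the conditional law of $X_{n+1}$ given $\mathcal F_n$ be

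$$F_n=\sum_{j=1}^{K_n}p_j(\mathbf N_n)\,\delta(\tilde X_j)+p_{K_n+1}(\mathbf N_n)\,\nu. \tag{2}$$

**Theorem 1** [16]. *Assume* (1), *let $\nu$ be diffuse, and let $(X_n)$ follow this prediction rule. Then $(X_n)$ is exchangeable if and only if some non-negative symmetric function $p$ on $\mathbb N^*$ satisfies*

$$p(1)=1,\qquad p(\mathbf n^{j+})=p(\mathbf n)\,p_j(\mathbf n)\quad(\mathbf n\in\mathbb N^*,\ 1\le j\le k(\mathbf n)+1). \tag{3}$$

*In that case $p$ is unique, and is the exchangeable partition probability function* (EPPF) *of $(X_n)$, meaning that*

$$\mathbb P(\Pi_n=\pi)=p(\mathbf n(\pi))\quad\text{for all } n \text{ and all partitions }\pi\text{ of }[n]. \tag{4}$$

*Moreover:*

(i) *The frequencies $\tilde P_j=\lim_n N_{jn}/n$ exist almost surely, and $\|F_n-F\|\to0$ almost surely, where*

$$F=\sum_j\tilde P_j\,\delta(\tilde X_j)+\Big(1-\sum_j\tilde P_j\Big)\nu. \tag{5}$$

(ii) *Almost surely $K_\infty=\inf\{k:\tilde P_1+\dots+\tilde P_k=1\}$. Given all the frequencies, the $\tilde X_j$ for $1\le j<K_\infty+1$ are i.i.d. with law $\nu$.*

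(iii) *$(X_n)$ is a sample from $F$.*

In [16] the recursion in (3) is written as $p_j(\mathbf n)=p(\mathbf n^{j+})/p(\mathbf n)$ for $p(\mathbf n)>0$. The product form makes explicit that $p(\mathbf n)=0$ forces $p(\mathbf n^{j+})=0$, as it does for every EPPF.

This convention cannot be dropped. Take $p(1)=p(1,1)=1$, $p(2)=0$, and $p(\mathbf n)=2\prod_i(n_i-1)!/n!$ whenever $n=\sum_i n_i\ge3$. This $p$ is symmetric, and its ratios define a prediction rule wherever $p>0$. Yet that rule gives $\mathbb P(X_1=X_2)=0$ and $\mathbb P(X_1=X_3)=1/3$.

## 3 Proof of the Theorem

### 3.1 Partitions and tags

The rule determines the law of $(X_n)$, so any convenient construction may be used. Grow partitions $\Pi_1,\Pi_2,\dots$ as follows. Given $\Pi_n$ with block sizes $\mathbf n$, put $n+1$ in block $j$ with probability $p_j(\mathbf n)$, where $j=k(\mathbf n)+1$ means a new block. Independently of these partitions, take i.i.d. tags $T_1,T_2,\dots$ with law $\nu$. Set $X_n=T_j$ when $n$ lies in block $j$.

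The tags are almost surely distinct. So observing $X_1,\dots,X_n$ amounts to observing $\Pi_n$ and $T_1,\dots,T_{K_n}$. Given these, $T_{K_n+1}$ has law $\nu$ and is independent of the block chosen by $n+1$. Hence (2) holds, and $\tilde X_j=T_j$ for each species that appears.

Independence of the tags and the partitions gives

$$\mathbb P(\Pi_n=\pi,\ X_1\in B_1,\dots,X_n\in B_n)=\mathbb P(\Pi_n=\pi)\prod_{A\in\pi}\nu\Big(\bigcap_{i\in A}B_i\Big).$$

The product is unchanged if one permutation of $[n]$ relabels both $\pi$ and the sets $B_i$. Summing over $\pi$ shows that $(X_n)$ is exchangeable if the law of each $\Pi_n$ is invariant under permutations. The converse holds because $\Pi_n$ is the partition induced by $X_1,\dots,X_n$. Two partitions differ by a permutation exactly when their block sizes agree up to order. So exchangeability is equivalent to (4) for some symmetric $p$.

By construction, the probability that $\Pi_n=\pi$ and $n+1$ joins block $j$ is $\mathbb P(\Pi_n=\pi)\,p_j(\mathbf n(\pi))$. Thus (3) implies (4), by induction on $n$. Since every $\mathbf n$ is of the form $\mathbf n(\pi)$, (4) also implies (3) and determines $p$. This proves the criterion and the assertions about $p$.

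For the rest of Section 3, suppose that $(X_n)$ is exchangeable.

### 3.2 The predictive weights

**Lemma 2** *For $j=1,2,\dots$ let $(W_{jn},n\ge1)$ be non-negative submartingales in a common filtration, with $\sum_jW_{jn}\le1$ for every $n$. Then there are random variables $P_j\ge0$ with $\sum_jP_j\le1$ such that*

$$\sum_j|W_{jn}-P_j|\to0\quad\text{almost surely.}$$

**Proof.** Each $W_{jn}$, and also $U_n=\sum_jW_{jn}$, is a bounded submartingale in $n$. Call their limits $P_j$ and $U$. Fatou's lemma gives $\sum_jP_j\le U\le1$. Since $\mathbb EW_{jn}$ increases to $\mathbb EP_j$, monotone convergence gives $\mathbb EU=\sum_j\mathbb EP_j$. Therefore $U=\sum_jP_j$ almost surely, and

$$\sum_j|W_{jn}-P_j|=2\sum_j(P_j-W_{jn})^++(U_n-U).$$

The sum on the right tends to zero by dominated convergence, its $j$th term being at most $P_j$. □

Let $W_{jn}=p_j(\mathbf N_n)$ for $j\le K_n$, and $W_{jn}=0$ otherwise. Because $\nu$ is diffuse, (2) says that

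$$W_{jn}=\mathbb P(K_n\ge j,\ X_{n+1}=\tilde X_j\mid\mathcal F_n). \tag{6}$$

On the event $\{K_n\ge j\}$, the value $\tilde X_j$ is determined by $X_1,\dots,X_n$. Interchange $X_{n+1}$ and $X_{n+2}$, and then use $K_n\le K_{n+1}$, to get

$$\begin{aligned}W_{jn}&=\mathbb P(K_n\ge j,\ X_{n+2}=\tilde X_j\mid\mathcal F_n)\\&\le\mathbb P(K_{n+1}\ge j,\ X_{n+2}=\tilde X_j\mid\mathcal F_n)=\mathbb E(W_{j,n+1}\mid\mathcal F_n).\end{aligned}$$

So Lemma 2 applies. Its limits satisfy $P_j=0$ for $j>K_\infty$; take all $P_j=0$ on the exceptional null set. Rewrite (2), and define a random distribution $F$, by

$$F_n=\nu+\sum_jW_{jn}\big(\delta(\tilde X_j)-\nu\big),\qquad F=\nu+\sum_jP_j\big(\delta(\tilde X_j)-\nu\big). \tag{7}$$

Subtraction gives

$$\|F_n-F\|\le\sum_j|W_{jn}-P_j|\to0\quad\text{almost surely.} \tag{8}$$

### 3.3 The frequencies

**Lemma 3** *If $A_n\in\mathcal F_n$ and $\mathbb P(A_{n+1}\mid\mathcal F_n)\to V$ almost surely, then $n^{-1}\sum_{m\le n}1(A_m)\to V$ almost surely.*

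**Proof.** Put $D_m=1(A_{m+1})-\mathbb P(A_{m+1}\mid\mathcal F_m)$. The martingale $\sum_{m\le n}D_m/m$ has second moment at most $\sum_m m^{-2}$, so it converges almost surely. By Kronecker's lemma the averages of the $D_m$ tend to zero. The averages of the conditional probabilities tend to $V$. □

Take $A_{n+1}$ to be the event in (6), and $A_1=\emptyset$. These events record every occurrence of species $j$ except the first. Hence $N_{jn}/n\to P_j$ almost surely. So $\tilde P_j=P_j$, the distribution $F$ in (7) is the one in (5), and (8) proves (i).

### 3.4 Sampling from the limit

**Lemma 4** *Let $(X_n)$ be exchangeable, and let $F$ be a random distribution such that $\mathbb P(X_{n+1}\in B\mid\mathcal F_n)\to F(B)$ almost surely for each $B\in\mathcal S$. Then $(X_n)$ is a sample from $F$.*

**Proof.** By Lemma 3, for each $B$,

$$F(B)=\lim_n\frac1n\sum_{m\le n}1(X_m\in B)\quad\text{almost surely.} \tag{9}$$

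Let $Y=g(F(C_1),\dots,F(C_s))$, with $g$ bounded and Borel and $C_1,\dots,C_s\in\mathcal S$. By (9), $Y$ agrees almost surely with a measurable function of the sequence that is unchanged when two terms are interchanged. Fix $B_1,\dots,B_r\in\mathcal S$, and put $Z=\prod_{i<r}1(X_i\in B_i)$. Interchanging $X_r$ and $X_m$ gives

$$\mathbb E[YZ\,1(X_r\in B_r)]=\mathbb E[YZ\,1(X_m\in B_r)]\qquad(m\ge r).$$

Average over $r\le m\le n$ and let $n\to\infty$. By (9) and bounded convergence, the common value is $\mathbb E[YF(B_r)Z]$. As $YF(B_r)$ has the same form as $Y$, the step can be repeated. After $r$ steps,

$$\mathbb E\Big[Y\prod_{i=1}^r1(X_i\in B_i)\Big]=\mathbb E\Big[Y\prod_{i=1}^rF(B_i)\Big].$$

The events whose indicators have the form of $Y$ make up a field generating $\sigma(F)$, so this is the required conditional law. □

Lemma 4 and (8) prove (iii).

It remains to check (ii). The frequencies and $K_\infty$ are functions of the partitions, so they are jointly independent of the tags. Conditioning on them therefore leaves the $\tilde X_j=T_j$, $j<K_\infty+1$, i.i.d. with law $\nu$.

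If $K_\infty=k<\infty$, then $N_{1n}+\dots+N_{kn}=n$ for all $n$, so $\tilde P_1+\dots+\tilde P_k=1$. Conversely, by (iii), almost surely $K_n\le k$ on the event that $F^{\otimes n}$ gives no mass to $n$-tuples with more than $k$ distinct entries. That event contains $\{\tilde P_1+\dots+\tilde P_k=1\}$, on which $F$ is carried by at most $k$ points. Letting $n\to\infty$ gives the formula for $K_\infty$, and completes the proof of Theorem 1. □

## 4 Two Classical Representations

Kingman's theorem, which is the starting point in [16], now follows as a consequence. Given masses $q_1\ge q_2\ge\dots\ge0$ with sum at most 1, the *paintbox* partition of the positive integers is formed as follows. Each integer independently joins class $i$ with probability $q_i$, and with the remaining probability forms a block by itself.

**Corollary 5** [10, 12]. *The blocks of an exchangeable random partition of the positive integers almost surely have limiting frequencies. Given the ranked frequencies, the partition is a paintbox with those masses.*

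**Proof.** The EPPF $p$ of the partition satisfies $p(\mathbf n)=\sum_jp(\mathbf n^{j+})$. Put $p_j(\mathbf n)=p(\mathbf n^{j+})/p(\mathbf n)$ where $p(\mathbf n)>0$, and use any probability vector elsewhere. Then (3) holds. Apply Theorem 1 with $\nu$ uniform on $[0,1]$. By (4), the sequence $(X_n)$ induces a partition with the given law. By (iii), its conditional law given $F$ is the paintbox whose masses are the ranked atom sizes of $F$. By (i), these are the ranked frequencies. □

Lemmas 2 and 4 do not involve diffuseness, so they also cover the original urn scheme with an arbitrary base measure.

**Corollary 6** [5, 16]. *Assume* (1). *Let $\mu=\theta\nu$, where $\theta>0$ and $\nu$ is any probability distribution on $S$. Let $X_1$ have law $\nu$, and let $X_{n+1}$ given $\mathcal F_n$ have law*

$$F_n=\frac{\mu+\sum_{i\le n}\delta(X_i)}{\theta+n}.$$

*Then $F_n$ converges almost surely in total variation to a random discrete distribution $F$, and $(X_n)$ is a sample from $F$. For each measurable partition $B_1,\dots,B_r$ of $S$, the vector $(F(B_1),\dots,F(B_r))$ is Dirichlet with parameters $\mu(B_1),\dots,\mu(B_r)$.*

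**Proof.** Write $[x]_m=x(x+1)\cdots(x+m-1)$. The probability that $X_1,\dots,X_n$ visit a prescribed sequence of cells of such a partition, with $m_i$ visits to $B_i$, is

$$\frac{\prod_i[\mu(B_i)]_{m_i}}{[\theta]_n}. \tag{10}$$

This does not depend on the order of the visits. As the partition is arbitrary, $(X_n)$ is exchangeable.

Now $F_n$ has the form (7) with $W_{jn}=N_{jn}/(\theta+n)$. On $\{K_n\ge j\}$ we have $F_n(\{\tilde X_j\})\ge W_{jn}$, so

$$\mathbb E(W_{j,n+1}\mid\mathcal F_n)\ge\frac{N_{jn}+W_{jn}}{\theta+n+1}=W_{jn}.$$

Off that event $W_{jn}=0$. Thus Lemma 2 applies and gives (8). The limit $F$ is discrete because $\sum_jP_j=\lim_n n/(\theta+n)=1$.

By Lemma 4, $(X_n)$ is a sample from $F$, so (10) equals $\mathbb E\prod_iF(B_i)^{m_i}$. These are the Dirichlet moments, and a distribution on the simplex is determined by its moments. □
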